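# Which Averages of the Gradient Does Clipped SGD Control?

Claude

*Autonomous unpublished manuscript*

**Abstract.** On $(L_0,L_1)$-smooth functions, clipped SGD keeps the time average of $\mathbb E\|\nabla f(x_t)\|$ bounded. We show that no faster-growing function of the gradient norm is controlled. For every non-degenerate additive noise, Gaussian included, there is a coercive function on $\mathbb R$ on which all superlinear averages diverge almost surely. For $1<p\le2$, we determine the worst-case average of $\mathbb E\|\nabla f(x_t)\|^p$ in all parameters, up to universal constants and after an explicit burn-in. It eventually grows like $T^{(p-1)/2}$ if $L_1=0$ and like $T^{p-1}$ if $L_1>0$. On convex functions, in contrast, all moments stay bounded, although the noise is only assumed to have a variance.

---

We work in the setting of Robin (2026), who refined the analysis of clipped SGD by Koloskova et al. (2023). The objective is differentiable, bounded below, and smooth in the relaxed sense of Zhang et al. (2020a,b), with $L_0>0$ and $L_1\ge0$. Norms are Euclidean.

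> **Definition 1.** A function $f:\mathbb R^d\to\mathbb R$ is $(L_0,L_1)$-smooth when $L_1\|x-y\|\le1$ implies
> $$\|\nabla f(x)-\nabla f(y)\|\le(L_0+L_1\|\nabla f(x)\|)\,\|x-y\|.$$

> **Definition 2.** Let $\mathrm P_c$ be the projection onto the centered ball of radius $c>0$. From a fixed $x_0$, Clip-SGD with step-size $\eta>0$ iterates
> $$x_{t+1}=x_t-\eta\,\mathrm P_c(\nabla f_{\xi_t}(x_t)),$$
> where the $\xi_t$ are i.i.d., $\mathbb E\nabla f_\xi(x)=\nabla f(x)$ and $\mathbb E\|\nabla f_\xi(x)-\nabla f(x)\|^2\le\sigma^2$ for all $x$.

> **Definition 3.** With $r_t=\|\nabla f(x_t)\|$, the Average-$\mathrm L_p$ criterion is $A_p(T)=\frac1T\sum_{t<T}\mathbb E[r_t^p]$.

Throughout, we assume $\eta\bar\beta\le1$, where $\bar\beta=L_0+cL_1$. We write $F_t=f(x_t)-\inf f$, assume $F_0\le\Delta$, and set
$$h=\eta c,\qquad m(r)=\min(r^2,cr),\qquad m_t=m(r_t),\qquad\Gamma(H)=\max(\sqrt{L_0H},\,L_1H).$$
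Thus $h$ bounds the length of a step, and $\Gamma(H)$ is the order of the largest gradient possible at height $H$ above $\inf f$. The letter $C$ denotes universal constants, and $\mathbb E_t$ is expectation given $x_t$.

Robin (2026, Theorem 2) bounds $A_1(T)$ uniformly in $T$ for $\eta\bar\beta<1$, and notes that this criterion is weaker than the Average-$\mathrm L_2$ criterion of unclipped SGD. The proof controls the average of $m_t$, as do recent high-probability bounds (Tong et al., 2026), and $m_t$ is only linear in large gradients. We ask whether Clip-SGD controls any average stronger than $A_1$.

The closest result we know concerns normalized SGD with a step-size tuned to the horizon. Hübler et al. (2025, Theorem 6) show that $\sqrt{A_2}$ can be as large as $T^{-1/4}$ while $A_1$ is of order $T^{-1/2}$. That is a loss of speed. We show that with fixed hyperparameters even boundedness is lost.

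Intuitively, noise can carry the iterates uphill at constant speed, and the height gained can then be spent on one cliff. Unclipped SGD crosses a steep cliff quickly, but clipped steps linger on it. Clipping bias is known to push iterates up a gentle slope under a suitably skewed noise (Nekrasova et al., 2026, Theorem 5.5). To handle every noise law, including those with no such bias, we use a sawtooth landscape acting as a ratchet, an idea from the physics of Brownian motors (Reimann, 2002).

> **Theorem 1 (No superlinear average is controlled).** Let $\xi$ be any centered real random variable of finite positive variance. There are $\gamma>0$ and an $(L_0,L_1)$-smooth $f:\mathbb R\to\mathbb R$, tending to $+\infty$ at $\pm\infty$, with the following property. From any $x_0$, Clip-SGD with $\nabla f_\xi=f'+\xi$ almost surely satisfies, for all large $T$,
> $$\frac1T\sum_{t<T}r_t\,\mathbf 1\{r_t\ge\gamma\,\Gamma(T)\}\ge\gamma.$$
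> In particular, $\frac1T\sum_{t<T}\varphi(r_t)\to\infty$ almost surely for every $\varphi\ge0$ with $\varphi(r)/r\to\infty$ as $r\to\infty$.

When $L_1=0$, unclipped SGD with the same function, noise and step-size satisfies $A_2(T)\le\frac{2\Delta}{\eta T}+\eta L_0\sigma^2$ (Bottou et al., 2018, Theorem 4.8). The divergence of $A_2$ is therefore caused by clipping.

Call $v:\mathbb R\to\mathbb R$ *admissible* if it is locally Lipschitz and $|v'|\le\frac12(L_0+L_1|v|)$ almost everywhere. Its primitives are then $(L_0,L_1)$-smooth, by Grönwall's lemma and $e^{s/2}-1\le s$ on $[0,1]$. Admissibility is preserved by locally finite minima and by continuous gluing.

The *$v$-chain* is the sequence $y_{t+1}=y_t-\eta\mathrm P_c(v(y_t)+\xi_t)$. If $v$ is $L_0$-Lipschitz, this update is nondecreasing in $y_t$. Induction then gives a *comparison principle*: if $\tilde v\le v$, a $\tilde v$-chain started at or to the right of a $v$-chain, with the same noise, remains so. The proof combines two constructions.

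- Lemma A.1: after possibly replacing $\xi$ by $-\xi$, some periodic $\frac{L_0}2$-Lipschitz $v$ has mean $\bar v>0$, and yet $\liminf y_t/t\ge V>0$ almost surely.
- Lemma A.2: for $0<g\le\Gamma(H)$ there is an admissible bump $b\ge0$, the *$(H,g)$-cliff*, of integral at most $6H$. It equals $g$ on a plateau, and crossing this plateau with steps at most $\eta\min(g,c)$ takes at least $H/(\eta m(g))$ iterates.

*Proof.* If $f$ works for $-\xi$, then $x\mapsto f(-x)$ works for $\xi$. We may therefore take $v$ as in Lemma A.1. For $k\ge0$, let $H_k=2^k\bar v/48$ and $g_k=\Gamma(H_k)$. Let $b_k$ be the $(H_k,g_k)$-cliff whose support starts at $2^k$. By Lemma A.2, this support has length $O(2^{k/2})$. Define
$$B_k(x)=-b_k(x)+\tfrac{L_0}2\operatorname{dist}(x,\operatorname{supp}b_k),\qquad f'(x)=\min\Big(v(x),\ \tfrac{L_0}2x,\ \inf_kB_k(x)\Big).$$
The minimum is locally finite, so $f'$ is admissible. The middle term gives $f\to+\infty$ at $-\infty$.

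The function $(v-B_k)_+$ is supported within $O(2^{k/2})$ of $2^k$, and its integral is at most $6H_k+O(2^{k/2})$. For large $x$, only indices with $2^k\le2x$ affect $[0,x]$, and these satisfy $\sum6H_k\le\bar vx/2$. Hence $f(x)\ge\bar vx/2-O(\sqrt x)\to+\infty$.

Since $f'\le v$, comparison gives $x_T\ge VT/2$ for all large $T$, almost surely. Choose $k$ with $VT/8<2^k\le VT/4$. For large $T$, we have $g_k\ge c$ and the plateau of $b_k$ lies strictly between $x_0$ and $x_T$. At least $H_k/(hg_k)$ iterates before time $T$ thus lie on this plateau, where $r_t\ge g_k$. It follows that
$$\sum_{t<T}r_t\mathbf 1\{r_t\ge g_k\}\ge\frac{H_k}h\ge\frac{\bar vV}{384\,h}\,T,\qquad g_k\ge\min\Big(1,\frac{\bar vV}{384}\Big)\Gamma(T).\qquad\square$$

The constant $\gamma$ depends on the noise law and may be very small. To see at which horizon the effect can appear, we now take the worst case over Definition 2. Define
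$$\varepsilon=\min(\sigma,\sigma^2/c),\qquad N=\eta L_0\min(\sigma,c)^2+m(\varepsilon),\qquad H_T=\Delta+\eta TN,\qquad R=\frac{H_T}{\eta T}.$$
Here $\varepsilon$ is the order of the bias floor of Koloskova et al. (2023), and $H_T$ is the order of the height reachable in $T$ steps.

> **Theorem 2 (Average-$\mathrm L_p$ speed of Clip-SGD).** For $1<p\le2$, let
> $$S_p=R^{p/2}+\frac Rc\,\big(c+\Gamma(H_T)\big)^{p-1}.$$
> There are universal constants $C,C_0$ such that:
>
> 1. In every dimension and for every $T\ge1$, it holds $A_p(T)\le C\,S_p$.
> 2. If $\eta cL_0T\ge C_0(c+\sigma+\sqrt{L_0\Delta})$, some one-dimensional instance has $A_p(T)\ge S_p/C$.

For $p=2$, the worst case is thus of order
$$\Big(\frac\Delta{\eta T}+N\Big)\Big(1+\frac{\sqrt{L_0H_T}+L_1H_T}c\Big).$$
The guarantee $A_2\lesssim R$, which one would expect from unclipped SGD, holds exactly when $c\gtrsim\Gamma(H_T)$. For fixed $\eta,c$ and $\sigma,\Delta>0$, the expression is smallest, up to constants, at $\eta T\asymp\Delta/N$. Its value there is $N(1+\Gamma(\Delta)/c)$, so this floor depends on the initialization. At long horizons $S_p$ grows like $\Gamma(T)^{p-1}$, and Theorem 1 attains that growth under every noise law.

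The upper bound tracks $F_t^2$ as well as $F_t$. It uses three estimates from Lemma A.3, of which the second is a variant of the descent condition of Robin (2026, Theorem 1).

- (i) $r_t\le3\Gamma(F_t)$ and $\eta m_t\le2F_t$.
- (ii) $\mathbb E_tF_{t+1}\le F_t-\frac\eta8m_t+65\eta N$.
- (iii) $\operatorname{Var}_t(F_{t+1})\le\eta\,(F_t+c^2/\bar\beta)\,(\frac1{16}m_t+CN)$.

*Proof.* Telescoping (ii) gives
$$\max_{t\le T}\mathbb EF_t\le CH_T,\qquad\frac1T\sum_{t<T}\mathbb Em_t\le CR.\tag{1}$$
By (i), $(F_t-\frac\eta8m_t)^2\le F_t^2-\frac\eta8m_tF_t$. Squaring (ii) and adding (iii) therefore yields
$$\mathbb E_tF_{t+1}^2\le F_t^2-\frac\eta{16}m_tF_t+C\eta N(F_t+\eta N)+C\frac{c^2}{\bar\beta}\eta(m_t+N).$$
Put $H'=H_T+c^2/\bar\beta$. Telescoping again and using (1),
$$\frac1T\sum_{t<T}\mathbb E[m_tF_t]\le CRH'.\tag{2}$$
Now $r_t\le3\Gamma(F_t)\le3\Gamma(H')(1+F_t/H')$ and $\Gamma(H')\le c+\Gamma(H_T)$. Separating $r_t\le c$ from $r_t>c$, and using $p-1\le1$,
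$$r_t^p\le m_t^{p/2}+\frac{m_t}cr_t^{p-1}\le m_t^{p/2}+\frac3c\big(c+\Gamma(H_T)\big)^{p-1}m_t\Big(1+\frac{F_t}{H'}\Big).$$
Part 1 follows from (1), (2) and Jensen's inequality.

For part 2, assume $R>0$. Lemma A.4 provides $a$ and $H$ with $m(a)\ge R/C$, $H\ge\eta Tm(a)/600$ and $a\le\Gamma(H)$. For each $g\in[a,\Gamma(H)]$, it gives an instance with
$$A_p(T)\ge\frac{H\,g^p}{2\eta T\,m(g)}\ge\frac{m(a)}{1200}\cdot\frac{g^p}{m(g)}.$$
The choice $g=a$ gives the first term of $S_p$, because $a^p\ge m(a)^{p/2}$. The choice $g=\Gamma(H)\ge\Gamma(H_T)/C$ gives the second, because $g^p/m(g)\ge\max(g,c)^{p-1}/c$. We keep the instance corresponding to the larger term. $\square$

Convexity does not prevent the climb, as the example of Nekrasova et al. (2026) shows. Neither $F_t$ nor the distance to a minimizer need stay bounded. Convexity does prevent a gentle slope from leading to the top of a cliff. We express this through the classical Pasch–Hausdorff envelope (Bauschke & Combettes, 2017, Chapter 12),
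$$f_\rho(x)=\inf_z\{f(z)+\rho\|x-z\|\}.$$
It is $\rho$-Lipschitz and satisfies $\inf f\le f_\rho\le f$. For convex $f$, it equals $f$ wherever $\|\nabla f\|\le\rho$, so the gap $f-f_\rho$ ignores height gained on gentle slopes.

> **Theorem 3 (Convexity restores all moments).** Suppose in addition that $f:\mathbb R^d\to\mathbb R$ is convex, and let $M=\max(c,\sigma)$. For every $p\ge2$ there is $C_p$, depending only on $p$, such that
> $$\forall T\ge1,\qquad A_p(T)\le C_p\Big(\frac{\Delta\,r_0^{p-1}}{\eta cT}+\frac RcM^{p-1}\Big).$$
> In particular, $\limsup_T\sqrt{A_2(T)}\le C\big(\sqrt{\eta L_0}\,\sigma+\min(\sigma,\sigma^2/c)\big)$.

*Proof.* Constants in this proof depend only on $p$. With $K$ chosen below, define
$$\Psi=\int_{2M}^\infty(f-f_\rho)\,(p-1)\rho^{p-2}\,d\rho,\qquad U=\Psi+Kh\big(\|\nabla f\|^p-(2M)^p\big)_+.$$
Then $U\ge0$, and $U$ vanishes where $\|\nabla f\|\le2M$. Also $U(x_0)\le(1+2K)\Delta r_0^{p-1}$, since (i) gives $hr_0\le2\Delta$ when $r_0\ge c$.

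Fix $t$. Let $\mu,\mu'$ be the gradients at $x_t,x_{t+1}$, with norms $r,r'$, and let $\beta=L_0+L_1r$. Since $\eta\bar\beta\le1$, we have $\|\mu'-\mu\|\le\beta h\le\max(r,c)$. If $r\le M$, then $r'\le2M$ and $U(x_{t+1})=0$.

Suppose $r>M$. Write $x_{t+1}=x_t-hu$ with $\|u\|\le1$, and set
$$\alpha=\|u-\mu/r\|\le2,\qquad z=\|\mu'-\mu\|/r\le1.$$
Lemma A.5(b) gives $\mathbb E_t\alpha\le2M/r$.

For $\rho\ge r'$, the gap $f-f_\rho$ vanishes at $x_{t+1}$, so it has not increased. For $\rho<r'$, convexity of $f$ and the Lipschitz property of $f_\rho$ bound its increase by $h(\rho-\mu'\cdot u)$. Moreover $\mu'\cdot u\ge r(1-\alpha-z)$. Substituting $\rho=\lambda r$,
$$\frac{\Psi(x_{t+1})-\Psi(x_t)}{hr^p}\le\int_{2M/r}^{\max(r',2M)/r}(\lambda-1+\alpha+z)(p-1)\lambda^{p-2}d\lambda\le-\frac1p+C_1\Big(z+\alpha+\frac Mr\Big).$$
For the last step, note that $\int_0^1(\lambda-1)(p-1)\lambda^{p-2}d\lambda=-1/p$. The two limits of integration lie in $[0,2]$ and are within $z+2M/r$ of $0$ and $1$ respectively.

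The term $C_1z$ is paid for by a decrease of the gradient norm. Lemma A.6 and $\beta h\le r$ give $(\mu'-\mu)\cdot u\le-\frac34rz^2$. Expanding $\|\mu+(\mu'-\mu)\|^2$ then gives $(r'/r)^2\le1-z^2/2+2\alpha$. Consequently
$$\big(r'^p-(2M)^p\big)_+-\big(r^p-(2M)^p\big)_+\le r'^p-r^p+(2M)^p\le r^p\Big(-\frac{z^2}2+C_2\Big(\alpha+\frac Mr\Big)\Big).$$
Take $K=pC_1^2$, so that $C_1z-Kz^2/2\le\frac1{2p}$. Adding the two estimates,
$$\frac{\mathbb E_tU(x_{t+1})-U(x_t)}h\le-\frac{r^p}{2p}+C_3Mr^{p-1}\le-\frac{r^p}{4p}+C_4M^{p-1}\frac{m_t}c.$$
The last step separates $r\ge4pC_3M$ from $r<4pC_3M$ and uses $r=m_t/c$.

With $C_4\ge1$, the final bound also holds for $r\le M$, because then $r^p\le M^{p-1}m_t/c$. Telescoping and (1) prove the first claim. The second follows from $NM/c\le\eta L_0\sigma^2+\varepsilon^2$. $\square$

**Conclusion.** With constant step-size and threshold, the Average-$\mathrm L_1$ criterion is the strongest average of the gradient norm that Clip-SGD controls on non-convex functions. No assumption on the law of a non-degenerate additive noise changes this. For $1<p\le2$, the worst case of $A_p$ is $R^{p/2}+\frac Rc(c+\Gamma(H_T))^{p-1}$, while convexity keeps every moment bounded. We have not optimized the universal constants, and the matching lower bound does not cover horizons shorter than its burn-in.

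## A Appendix: Proofs of the lemmas

We repeatedly use the following equivalent consequences of $\eta\bar\beta\le1$, valid for $r>0$:
$$(L_0+L_1r)\,h\le\max(r,c),\qquad\eta\,(L_0+L_1r)\min(r,c)\le r.\tag{3}$$

**Lemma A.1.** *Let $\xi$ be as in Theorem 1 and $L=L_0/2$. After possibly replacing $\xi$ by $-\xi$, there are $V>0$ and a periodic $L$-Lipschitz $v$ of positive mean such that, from any starting point, the $v$-chain satisfies $\liminf y_t/t\ge V$ almost surely.*

Write $s(u)=-\eta\mathrm P_c(u+\xi)$ for the random step taken at slope $u$. We compare the exponential cost, per unit of height, of climbing in each direction.

- A *ramp of cost $\theta_1$* is a positive $L$-Lipschitz function $\omega$, with a period $\ell$ and mean $u$, whose chain started at $0$ satisfies $\mathbb P(y_n\ge\ell)\ge e^{-\theta_1u\ell}$ for some $n\ge1$.
- A *barrier of cost $\theta_2$* is a number $w>0$ with $\mathbb Ee^{-\theta_2ws(-w)}\le1$.

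*Proof.* **Step 1: a ramp and a barrier with $0<\theta_1<\theta_2$ suffice.** Choose positive integers $i,j$ with $\theta_1/\theta_2<wj/(ui)<1$. For a large integer $J$, let
$$\ell_1=Ji\ell,\qquad\ell_2=Jj\ell,\qquad z_k=k(\ell_1+\ell_2),\qquad D_k=[z_k-\ell_2,z_k).$$
Let $D=\bigcup_{k\in\mathbb Z}D_k$ and $v=\min(\omega,-w+L\operatorname{dist}(\cdot,D))$. This function is periodic and $L$-Lipschitz. It equals $-w$ on $D$, and equals $\omega$ beyond a distance from $D$ that does not depend on $J$. Its integral over a period is $u\ell_1-w\ell_2-O(1)$, which is positive for large $J$. We also require $\ell_1,\ell_2>h$.

The step $s(-w)$ is not almost surely zero, so the barrier condition and Jensen's inequality show that its mean $2\nu$ is positive. A random walk with positive drift stays nonnegative forever with positive probability. Hence the walk $W_t$ with steps $s(-w)$ satisfies $W_t\ge\nu t$ for all $t$ with some probability $\pi_0>0$. This gives the first of two ways to advance.

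- From $D_k$, the $v$-chain reaches $[z_k,\infty)$ within $\lceil\ell_2/\nu\rceil$ steps with probability at least $\pi_0$.
- From $[z_k,\infty)$, it lies in $[z_{k+1}-\ell_2,\infty)$ after $Jin$ steps with probability at least $e^{-\theta_1u\ell_1}$. This follows from $Ji$ successive comparisons with the $\omega$-chain.

Therefore, from any point of $[z_k-\ell_2,\infty)$, the chain visits $[z_{k+1},\infty)$ within $n_J=O(J)$ steps with probability at least $p_+=\pi_0^2e^{-\theta_1u\ell_1}$.

Define a counter with $z_{K_0}\le y_0<z_{K_0+1}$. Increase it by one when $y_{t+1}\ge z_{K_t+1}$, and decrease it by one when $y_{t+1}<z_{K_t}-\ell_2$. Steps have length at most $h$, so
$$z_{K_t}-\ell_2\le y_t<z_{K_t+1}$$
at all times, and $y_t\ge z_{K_t}$ whenever the counter has just been set. Each block of $n_J$ steps contains an increase with conditional probability at least $p_+$. By the strong law for bounded martingale differences, increases have lower asymptotic frequency at least $p_+/n_J$.

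Each decrease from $k$ ends a run inside $D_k$ that starts, at some time $t$, in $[z_k-h,z_k)$. The walk with steps $s(-w)$ driven by $\xi_t,\xi_{t+1},\dots$ must then fall below $-(\ell_2-h)$. Call this event $E_t$. Distinct decreases correspond to distinct times $t$. The maximal inequality for the supermartingale $e^{-\theta_2wW_n}$ gives
$$\mathbb P(E_t)\le p_-:=e^{-\theta_2w(\ell_2-h)}.$$
The events $E_t$ are shifts of one event of an i.i.d. sequence. By the ergodic theorem, decreases have upper asymptotic frequency at most $p_-$.

Since $\theta_1ui<\theta_2wj$, we have $p_+/n_J>p_-$ for large $J$. The claim holds with $V=(\ell_1+\ell_2)(p_+/n_J-p_-)$.

**Step 2: constant slopes.** For $u>0$, define
$$\theta_\pm(u)=\sup\{\theta\ge0:\ \mathbb Ee^{\pm\theta us(\pm u)}\le1\}\in[0,\infty].$$
By convexity in $\theta$, the number $w$ is a barrier of any cost in $(0,\theta_-(w))$.

The constant function $u$ is a ramp of any cost $\theta_1>\theta_+(u)$. Otherwise, its chain would satisfy $\mathbb P(y_n\ge\ell)<e^{-\theta_1u\ell}$ for all $n\ge1$ and $\ell>0$. For $\theta\in(\theta_+(u),\theta_1)$, the quantity $\mathbb Ee^{\theta uy_n}=(\mathbb Ee^{\theta us(u)})^n$ would then be bounded in $n$, a contradiction.

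Replacing $\xi$ by $-\xi$ exchanges $\theta_+$ and $\theta_-$. So Step 1 applies unless $\theta_+(u)=\theta_-(w)$ for all $u,w>0$.

**Step 3: the remaining case.** Let $\theta$ be this common value. It is finite because $\mathbb P(s(u)>0)>0$ for small $u$. It is positive because $\mathbb Es(u)\to-h$ as $u\to\infty$. By continuity of the moment generating function, $\mathbb Ee^{\theta us(u)}=1$ for every $u>0$.

Let $q(u)=\mathbb P(\xi\le-u-c)=\mathbb P(s(u)=h)$, so that $q(u)\le e^{-\theta uh}$ for $u>0$. Put $\delta=Lh/8<c$. Splitting the expectation at $\xi=-u-c+\delta$ and at $\xi=-u+c$ gives
$$1\le e^{\theta uh}q(u-\delta)+e^{\theta u(h-\eta\delta)}q(u-2c)+e^{-\theta uh}.$$
The last two terms tend to zero as $u\to\infty$. Hence $q(u-\delta)\ge e^{-\theta(u+\delta/2)h}$ for some $u>\delta$.

Now take $\omega(x)=u-\delta+L\operatorname{dist}(x,h\mathbb Z)$. It has period $h$ and mean $u+\delta$, and its chain jumps from $0$ to $h$ with probability $q(u-\delta)$. It is therefore a ramp of cost
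$$\theta_1=\theta\,\frac{u+\delta/2}{u+\delta}<\theta.$$
Any $w>0$ is a barrier of any cost $\theta_2\in(\theta_1,\theta)$, so Step 1 applies. $\square$

**Lemma A.2.** *Let $0<g\le\Gamma(H)$. There is an admissible $b:\mathbb R\to[0,g]$ that equals $g$ on a plateau of length $2H/g$, is monotone on two adjacent flanks, and vanishes elsewhere. Each flank has length at most $2\sqrt{H/L_0}$ and carries integral at most $2H$. A sequence crossing the plateau with steps at most $\eta\min(g,c)$ has at least $H/(\eta m(g))$ terms on it.*

*Proof.* The assumption implies $g^2\le H(L_0+L_1g)$. On the flanks, solve $|b'|=\frac12(L_0+L_1b)$ between the values $0$ and $g$. Using $\log(1+x)\le x/\sqrt{1+x}$, the length and the integral of a flank are
$$\int_0^g\frac{2\,dr}{L_0+L_1r}\le\frac{2g}{\sqrt{L_0(L_0+L_1g)}}\le2\sqrt{\frac H{L_0}},\qquad\int_0^g\frac{2r\,dr}{L_0+L_1r}\le\frac{2g^2}{L_0+L_1g}\le2H.$$
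By (3), $\delta:=\eta\min(g,c)\le H/g$. The plateau thus contains $\lfloor2H/(g\delta)\rfloor\ge H/(g\delta)$ disjoint half-open intervals of length $\delta$, and the sequence visits each of them. $\square$

**Lemma A.3.** *Estimates (i), (ii) and (iii) hold.*

*Proof.* Drop the index $t$. Write $X=\nabla f_\xi(x)$, $\mu=\nabla f(x)$, $\beta=L_0+L_1r$ and $\bar\sigma=\min(\sigma,c)$. Integrating Definition 1 gives
$$f(y)\le f(x)+\mu\cdot(y-x)+\tfrac\beta2\|y-x\|^2\qquad\text{when }L_1\|y-x\|\le1.\tag{4}$$

(i) The choice $y=x-\mu/\beta$ gives $r^2\le2\beta F\le2\Gamma(F)^2+2r\Gamma(F)$, so $r\le3\Gamma(F)$. By (3), $\eta m\le r^2/\beta\le2F$.

(ii) We have $\eta L_1\le1/c$ and $\bar\sigma^4/c^2\le m(\varepsilon)$. For $r\le c$ and $0<\lambda\le\frac14$, Young's inequality then gives
$$\eta\beta\bar\sigma^2\le\eta L_0\bar\sigma^2+r\bar\sigma^2/c\le\lambda m+\frac N{4\lambda}.\tag{5}$$
Also $\mathbb E_t\|\mathrm P_cX\|^2\le\min(r,c)^2+\bar\sigma^2\mathbf 1\{r\le c\}$. By (3) and (5), $\eta\beta\,\mathbb E_t\|\mathrm P_cX\|^2\le\frac54m+N$. Since $L_1h\le1$, inequality (4) and Lemma A.5(a) yield
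$$\mathbb E_tF_{t+1}-F\le-\eta\big(\tfrac34m-64N\big)+\tfrac\eta2\big(\tfrac54m+N\big)\le-\tfrac\eta8m+65\eta N.$$

(iii) On the ball of radius $h$ around $x$, the function $f$ is $(r+\beta h)$-Lipschitz. We have $\beta^2h^2\le r^2$ if $r\ge c$, and $\beta^2h^2\le\beta c^2/\bar\beta$ otherwise. Together with $r^2\le2\beta F$, this gives $(r+\beta h)^2\le8\beta(F+c^2/\bar\beta)$. Comparing $f(x_{t+1})$ with the deterministic value $f(x-\eta\mathrm P_c\mu)$,
$$\operatorname{Var}_t(F_{t+1})\le8\eta\,(F+c^2/\bar\beta)\,\eta\beta Q,\qquad Q:=\mathbb E_t\|\mathrm P_cX-\mathrm P_c\mu\|^2.$$
It remains to show that $\eta\beta Q\le m/128+CN$.

- If $r\le c$, non-expansiveness and boundedness of $\mathrm P_c$ give $Q\le4\bar\sigma^2$. Apply (5) with $\lambda=1/512$.
- If $r>c$, then (3) and Lemma A.5(b) give $\eta\beta Q\le4m\min(1,\sigma^2/r^2)$. This is at most $m/128$ when $r\ge23\sigma$. Otherwise $c<r<23\sigma$, so $r\le23^2\varepsilon$ and $m\le23^4N$. $\square$

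**Lemma A.4.** *Assume $R>0$ and the condition of Theorem 2, part 2. There are $a,H>0$ with*
$$m(a)\ge R/C,\qquad H\ge\eta Tm(a)/600,\qquad a\le\sqrt{L_0H},$$
*such that the following holds for every $g\in[a,\Gamma(H)]$. On some one-dimensional instance, with probability at least $1/2$, at least $H/(\eta m(g))$ indices $t<T$ have $r_t=g$.*

The three terms of $R$ correspond to three sources of height. The first is the initial gap. The second is the bias of a two-point noise, as in Koloskova et al. (2023) and Nekrasova et al. (2026). The third is a symmetric noise of varying amplitude, a discrete version of the mechanism of Büttiker (1987).

*Proof.* Let $b$ be the $(H,g)$-cliff, with $H$ specified in each case. We take $C_0$ large, and note that $T\ge\eta L_0T\ge C_0$.

**Case 1: $\Delta\ge\eta TN$.** Take $H=\Delta/4$, and define $a$ by $m(a)=\Delta/(\eta T)\ge R/2$. The condition on $T$ gives $m(a)\le m(\sqrt{L_0H})$. Let $f'=-b$, use no noise, and start at the left end of the plateau. Then $F_0\le4H=\Delta$, and the first $\lceil H/(\eta m(g))\rceil\le T$ iterates lie on the plateau.

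**Case 2: $\Delta<\eta TN$.** Here $R\le2N$. Write $\bar a=\min(a,c)$, and choose $a$ and a centered $\xi$ as follows.

- *Case 2a: $\eta L_0\min(\sigma,c)^2\le4m(\varepsilon)$.* Take $a=\varepsilon/400$ and $q=\bar a/(4c)$. Let $\xi=-10a$ with probability $1-q$, and $\xi=10a(1-q)/q$ otherwise. Its variance is at most $400a\max(a,c)\le\sigma^2$.
- *Case 2b: otherwise.* Since $m(\varepsilon)\ge\min(\sigma,c)^4/c^2$, this case forces $\sigma<c/2$. Take $a=\sqrt{\eta L_0}\,\sigma/1000$, and $\xi=\pm\sigma$ with equal probabilities.

In both cases $m(a)\ge R/C$. Also $a\le\sigma$, so $\eta L_0T\bar a/a\ge C_0$. Put $k=L_0/(4200a)$. For large $C_0$ there is a multiple $Z$ of $2\pi/k$ in $[\eta\bar aT/100,\ \eta\bar aT/50]$. Then $H=aZ/6$ satisfies $H\ge\eta Tm(a)/600$ and $L_0H\ge a^2$.

*The instance.* Let $\chi(x)=-\cos kx$ on $[0,Z]$ and $\chi=-1$ elsewhere. Translate $b$ so that it first takes the value $a$ at $Z$. Define
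$$f'(x)=\begin{cases}a\big(20(\chi(x)-\frac12)_+-1\big)&x\le Z,\\-b(x)&x\ge Z,\end{cases}\qquad\nabla f_\xi=f'+\xi\min\big(1,(4\chi-1)_+\big).$$
Since $20ak\le L_0/2$, the function $f'$ is admissible. Its mean on $[0,Z]$ is $a\big(\frac{10}\pi(\sqrt3-\frac\pi3)-1\big)>a$, so $f(Z)-f(0)\ge6H\ge\int b$. Thus $f$ has a global minimizer in $[0,Z)$, which we take as $x_0$.

*The climb.* We exhibit $\Phi$ with $1\le\Phi'\le3$ whose expected increase is at least $\eta\bar a/2$ from every $x<Z$. At such points, either $f'=-a$, or $\chi\ge\frac12$. In the latter case the noise has full amplitude and $f'\le9a$.

In Case 2a, take $\Phi(x)=x$. With probability $1-q\ge\frac34$, the stochastic gradient is at most $-a$. The mean step is therefore at least $\frac34\eta\bar a-q\eta c=\eta\bar a/2$. Steps to the right have length at most $11\eta a\le1/(4k)$.

In Case 2b, take $\Phi(x)=2x+\cos(kx)/k$, so that $\Phi''=-k\cos kx$. No clipping occurs at $x<Z$, and steps have length at most $\eta(\sigma+9a)\le1/(4k)$.

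- If $\chi(x)\le\frac14$, the step equals $\eta a$, and $\Phi$ increases by at least $\eta a$.
- If $\frac14<\chi(x)\le\frac12$, the mean step is $\eta a$ and $\Phi''\ge0$ along the step. The expected increase is at least $\eta a$.
- If $\chi(x)>\frac12$, then $\Phi''\ge k/4$ along the step. By Taylor's formula, the expected increase is at least $-27\eta a+k\eta^2\sigma^2/8\ge\eta a$.

Let $\tau$ be the first time that $x_t\ge Z$. The noise vanishes within $1/k$ of $Z$, so the step arriving at $x_\tau$ is noiseless and has length $\eta\bar a$. Optional stopping gives
$$\mathbb E\tau\le\frac{3(Z+\eta\bar a)}{\eta\bar a/2}\le0.12\,T+6\le\frac T4.$$
Hence $\tau\le T/2$ with probability at least $1/2$.

*The fall.* The plateau ends within distance $2\sqrt{H/L_0}+2H/g\le4H/a$ of $Z$. From time $\tau-1$ until that end is passed, every step goes right and has length between $\eta\bar a$ and $\eta\min(g,c)$. The crossing is thus complete within $T/75+1<T/2$ steps after $\tau$. Lemma A.2 counts the iterates on the plateau. $\square$

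**Lemma A.5.** *Let $X$ have mean $\mu$ and variance at most $\sigma^2$, and let $r=\|\mu\|$.*

*(a) It holds $\mu\cdot\mathbb E\mathrm P_cX\ge\frac34m(r)-64\,m(\varepsilon)$.*

*(b) If $r\ge c$, then $\|\mathrm P_cX-\mathrm P_c\mu\|\le\frac{2c}r\|X-\mu\|$.*

*Proof.* (a) We adapt the correlation argument of Robin (2026, Lemma A.4). Assume $r>0$. Let $\bar g=\mathbb E\mathrm P_cX$ and $s^2=\mathbb E\|\mathrm P_cX-\bar g\|^2\le c^2$. The identity $X\cdot\mathrm P_cX=\|\mathrm P_cX\|^2+c\|X-\mathrm P_cX\|$, with the Jensen and Cauchy–Schwarz inequalities, gives
$$\mu\cdot\bar g=\mathbb E[X\cdot\mathrm P_cX]-\mathbb E[(X-\mu)\cdot(\mathrm P_cX-\bar g)]\ge\|\bar g\|^2+c\|\mu-\bar g\|+s^2-\sigma s.$$
Here $\sigma s-s^2\le c\varepsilon$. With $y=\mu\cdot\bar g/r$, we obtain $ry\ge y^2+c(r-y)-c\varepsilon$, that is, $(c-y)(r-y)\le c\varepsilon$.

Let $\delta=\min(r,c)-y$, so that $\mu\cdot\bar g=m(r)-r\delta$. If $\delta\le\min(r,c)/4$, we are done. Otherwise
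$$c\varepsilon\ge\delta(\delta+|r-c|)\ge\delta\max(r,c)/4\ge rc/16.$$
This gives $r\delta\le4c\varepsilon$, $\delta\le4\varepsilon$ and $r\le16\varepsilon$. Hence $r\delta\le64\,m(\varepsilon)$.

(b) Separating $\|X\|\ge c$ from $\|X\|<c$ shows that $\|\mathrm P_cX-\frac crX\|\le\frac cr\big|r-\|X\|\big|\le\frac cr\|X-\mu\|$. Since $\mathrm P_c\mu=\frac cr\mu$, the triangle inequality concludes. $\square$

**Lemma A.6.** *Let $f$ be convex and $(L_0,L_1)$-smooth, and write $\beta_x=L_0+L_1\|\nabla f(x)\|$. If $L_1\|x-y\|\le1$, then $e=\nabla f(y)-\nabla f(x)$ satisfies $e\cdot(y-x)\ge\frac3{4\beta_x}\|e\|^2$.*

*Proof.* We follow the usual co-coercivity argument. The point $w=y-e/\beta_y$ satisfies $\|w-y\|\le\|x-y\|$. Bounding $f(w)$ below by convexity at $x$, and above by (4) at $y$, gives
$$f(y)-f(x)-\nabla f(x)\cdot(y-x)\ge\frac{\|e\|^2}{2\beta_y}.$$
Add the same inequality with $x$ and $y$ exchanged, and use $\beta_y\le\beta_x+L_1\|e\|\le2\beta_x$. $\square$
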